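# A short proof of the error exponent for source localization with exponential noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—When only some nodes of a network report their infection times, the chance of finding the source of a diffusion depends on which nodes report. Zejnilović, Xavier, Gomes and Sinopoli studied this question for unit propagation delays, a known starting time, a uniformly distributed source and i.i.d. exponential observation noise. They showed that, as the noise vanishes, the error decays fastest for an observer subset that maximizes the smallest pairwise Chernoff distance. We give a short proof of their theorem in the same generality. Once the nodes are sorted, the error event is a union of events whose probabilities are known exactly, and the upper and lower bounds follow together. For the same model, we also obtain the leading constant of the error probability, and an explicit noise level below which every optimal subset satisfies the criterion.**

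***Keywords*—source localization, error exponent, observer selection, exponential noise, union bound**

## I. Introduction

Tracing an epidemic or a rumor back to its origin usually has to be done from the reports of a few nodes, called observers. An estimator based on such reports is developed in [1], and the effect of random transmission delays on observer placement is studied in [2]. Zejnilović, Xavier, Gomes and Sinopoli [3] consider deterministic propagation in which each report is delayed by an exponential incubation period. Their main theorem identifies the observer subsets with the best error exponent for vanishing noise. Its counterpart for a growing number of independent samples is due to Salikhov [4].

The proof in [3] has two separate parts. The upper bound reduces the problem to binary tests, applies Chernoff's inequality, evaluates the resulting integral and optimizes its parameter. The lower bound constructs a region on which the estimator fails and evaluates a second integral. We know of no later proof. One could instead invoke general inequalities that bound the error of a multiple test by binary errors from above [5] and from below [6, Theorem 2.2]. That route requires those two inequalities, as well as an evaluation of the binary error.

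We replace both parts with a description of the error event itself. The nodes can be ranked in advance so that the estimator returns the first node compatible with the data. It therefore fails exactly when a node ranked before the source is compatible, and for each such node this has a probability given by a product of exponential tails. The proof needs no Chernoff inequality, optimization, integration or case distinction, and it relies on none of the cited results.

The ingredients have precedents. That maximum likelihood decoding under exponential delays selects the compatible input with the least total delay is familiar from timing channels [7], where a distance between inputs is also known to govern low-rate reliability [8]. For binary vectors, the distance used in [3] is the asymmetric distance of coding theory [9]. Sorting, accepting the first candidate that passes a test and applying a union bound is also the scheme behind a recent bound for quantum hypothesis testing [10]. The criterion and its optimality are due to [3]. Our contribution is the short derivation and the refinements it yields.

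## II. Source localization model

We use the model of [3]. The network is a connected undirected graph with $N\ge 2$ nodes and graph distance $d$. A source $s$, uniformly distributed over the nodes, starts the diffusion at time $0$, and the infection crosses each edge in unit time. Given observers $O=\{o_1,\dots,o_r\}$, we associate with each node $i$ a vector and a weight,

$$\boldsymbol a^i=\big(d(o_1,i),\dots,d(o_r,i)\big),\qquad w_i=\sum_{l=1}^r a^i_l .$$

The observation is $\boldsymbol x=\boldsymbol a^s+\boldsymbol n$, where $n_1,\dots,n_r$ are exponential with rate $\lambda>0$, independent of each other and of $s$. Writing $t^+=\max\{t,0\}$, we have

$$\Pr(n_l\ge t)=e^{-\lambda t^+}\quad\text{for every real } t. \tag{1}$$

Inequalities, maxima and positive parts of vectors are taken entrywise. The density of $\boldsymbol x$ given $s=i$ is

$$p_i(\boldsymbol x)=\lambda^r e^{-\lambda\sum_l x_l}\;e^{\lambda w_i}\;\mathbb I_{\{\boldsymbol x\ge \boldsymbol a^i\}}. \tag{2}$$

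A maximum likelihood (ML) estimator returns a node that maximizes $p_i(\boldsymbol x)$. Ties may be broken in any way, including at random as in [3]. We denote the error probability by $P_e$, or by $P_e(O)$ when subsets are compared.

The selection criterion of [3] is $C(O)=\min_{i\ne j}\mathcal C(i,j)$, where

$$\mathcal C(i,j)=\mathcal C(j,i)=\sum_{l=1}^r\big(a^i_l-a^j_l\big)^+\quad\text{when } w_i\ge w_j. \tag{3}$$

This is unambiguous when $w_i=w_j$, since exchanging $i$ and $j$ changes the sum by $w_j-w_i$.

## III. Observer node selection

### A. Error exponent

The following statement contains Theorem 1 of [3].

**Theorem 1:** In the model of Section II, for every observer subset $O$ and every $\lambda>0$, any ML estimator satisfies

$$\frac1N\,e^{-\lambda C(O)}\;\le\;P_e\;\le\;\frac{N-1}{2}\,e^{-\lambda C(O)}. \tag{4}$$

Consequently, $\lim_{\lambda\to\infty}-\frac1\lambda\log P_e=C(O)$, and among the subsets of cardinality $r$, those with the best error exponent are exactly those that maximize $C(O)$.

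*Proof:* Given $\boldsymbol x$, any ML estimator is correct with probability $\max_i p_i(\boldsymbol x)/\sum_i p_i(\boldsymbol x)$, so we may break ties as we like. Label the nodes so that $w_1\ge\dots\ge w_N$. By (2), choosing the first $i$ with $\boldsymbol x\ge\boldsymbol a^i$ is then an ML rule. The source always passes this test, so the rule fails exactly when an earlier node passes it:

$$\{\text{error}\}=\bigcup_{i<j}E_{ij},\qquad E_{ij}=\{s=j,\ \boldsymbol x\ge\boldsymbol a^i\}. \tag{5}$$

For $i<j$, independence, (1) and (3) give

$$\Pr(E_{ij})=\frac1N\prod_{l=1}^r\Pr\big(n_l\ge a^i_l-a^j_l\big)=\frac1N\,e^{-\lambda\mathcal C(i,j)}. \tag{6}$$

The largest of these $\binom N2$ probabilities is $e^{-\lambda C(O)}/N$. The probability of the union is at least this value and at most $\binom N2$ times it, which is (4). Taking logarithms and dividing by $\lambda$ gives the limit, and with it the claim about subsets. ∎

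The proof applies to arbitrary real vectors $\boldsymbol a^i$, including repeated ones, for which $C(O)=0$. It also covers a closest pair with $w_i=w_j$ and $\boldsymbol a^i\ne\boldsymbol a^j$. The lower bound as written in [3] does not treat this case, because it uses observations on which a competitor is strictly more likely than the source. Section IV gives an example in which every error comes from a tie.

Although the proof does not need it, (6) also explains the name of the criterion. For $i<j$, the ratio $p_i/p_j$ equals $e^{\lambda(w_i-w_j)}\ge1$ on the common support of the two densities. Hence, for $0<\alpha<1$,

$$\int p_i^{\alpha}p_j^{1-\alpha}\,d\boldsymbol x=e^{\alpha\lambda(w_i-w_j)}\Pr(\boldsymbol x\ge\boldsymbol a^i\mid s=j)=e^{\alpha\lambda(w_i-w_j)}e^{-\lambda\mathcal C(i,j)}.$$

The infimum over $\alpha$ is $e^{-\lambda\mathcal C(i,j)}$, so $\lambda\mathcal C(i,j)$ is the Chernoff distance, as found in [3].

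### B. Further properties of the criterion

Two refinements follow from the fact that graph distances are integers. The first shows that the criterion is already decisive at a finite noise level.

**Theorem 2:** In the model of Section II, let $\lambda>\log\binom N2$. If $C(O)>C(O')$, then $P_e(O)<P_e(O')$. In particular, among the subsets of cardinality $r$, every minimizer of $P_e$ is a maximizer of $C$.

*Proof:* Since $C(O)\ge C(O')+1$, the bounds (4) give

$$P_e(O)\le\binom N2e^{-\lambda}\cdot\frac1N e^{-\lambda C(O')}<\frac1N e^{-\lambda C(O')}\le P_e(O').\qquad ∎$$

The simulations in [3] show that subsets with the same value of $C$ can have different error probabilities. The second refinement quantifies this for small noise. Keep the labeling from the proof of Theorem 1 and put $\boldsymbol v^{ij}=(\boldsymbol a^i-\boldsymbol a^j)^+$. Let $K$ be the number of distinct pairs $(j,\boldsymbol v^{ij})$ with $i<j$ and $\mathcal C(i,j)=C(O)$.

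**Theorem 3:** In the model of Section II, for a fixed network and observer subset,

$$P_e=\frac KN\,e^{-\lambda C(O)}\big(1+\mathcal O(e^{-\lambda})\big)\quad\text{as }\lambda\to\infty .$$

*Proof:* Write $C=C(O)$. Since $\boldsymbol n\ge\boldsymbol 0$, we have $E_{ij}=\{s=j,\ \boldsymbol n\ge\boldsymbol v^{ij}\}$. After repetitions are removed, the union (5) contains $K$ events of probability $e^{-\lambda C}/N$. Each remaining event has probability at most $e^{-\lambda(C+1)}/N$.

Consider two of the $K$ events. If their sources differ, they are disjoint. Otherwise they correspond to distinct integer vectors $\boldsymbol v$ and $\boldsymbol v'$, each with sum $C$. The entries of $\max\{\boldsymbol v,\boldsymbol v'\}$ then sum to at least $C+1$, so the intersection has probability at most $e^{-\lambda(C+1)}/N$.

The probability of a union is at most the sum of the individual probabilities, and at least that sum minus the probabilities of all pairwise intersections. Applying this to the $K$ events, and bounding the remaining events by their total probability, gives the claim. ∎

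## IV. An example

Take a path with nodes $1,\dots,N$ in consecutive order, where $N\ge3$. For both subsets below the weights are nonincreasing in this order, so (5) applies directly.

First let $O=\{N,1\}$, the two ends of the path. Then $\boldsymbol a^i=(N-i,\,i-1)$. All weights are equal, so all compatible nodes are equally likely and every error comes from a tie. Here $\boldsymbol v^{ij}=(j-i,0)$, so a source $j\ge2$ is missed exactly when $n_1\ge1$. Thus

$$P_e(O)=\frac{N-1}{N}\,e^{-\lambda}.$$

Next let $O'=\{N,N-1\}$. Then $\boldsymbol a^i=(N-i,\,N-i-1)$ for $i<N$, and $\boldsymbol a^N=(0,1)$. A source $j$ with $2\le j\le N-1$ is missed exactly when $\boldsymbol n\ge(1,1)$, and the source $N$ is missed exactly when $n_1\ge1$. Thus

$$P_e(O')=\frac1N\,e^{-\lambda}+\frac{N-2}{N}\,e^{-2\lambda}.$$

Both subsets have $C=1$, while $K=N-1$ for the first and $K=1$ for the second. The second subset also shows that the constant $1/N$ in (4) cannot be improved for any $N\ge3$. For $N=2$, the two sides of (4) coincide.

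## V. Conclusion

With a uniformly distributed source and i.i.d. exponential noise, ML localization amounts to taking the first compatible node from a fixed list. Its error event is therefore a union of $\binom N2$ events with explicit probabilities, and the selection theorem of [3] follows by comparing the union with its most likely member. The same description gives a finite noise threshold for the criterion and the leading constant of the error probability. The fixed list comes from the factorization (2), and we make no claim about other noise distributions.
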